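# High-dimensional discrete confounding: minimax rates under weak overlap and at every horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for many discrete covariates leaves few observations in each category. With $d$ categories, the minimax error of treatment effect estimation is known when treatment is assigned once and the propensity score is bounded below by a constant. We remove both restrictions. Treatment may be assigned at any number $T$ of times, and the inverse cumulative propensity score $\Omega$ need only satisfy an average bound $\mathbb E^*\Phi(\epsilon\Omega)\le1$, where $\Phi(1)=1$ and $\Phi(x)/x$ is nondecreasing. For $d$ covariate paths and $\epsilon\le 1/4$, we prove that the minimax mean squared error is of order
$$1\wedge\Big[\frac1{n\epsilon}+\inf_{x>0}\Big\{\frac{dx}{n\epsilon\log d}+\frac1{\Phi(x)}\Big\}^2\Big].$$
The constants are absolute, so they do not depend on $T$, $\epsilon$ or $\Phi$. One generalized jackknife of the plug-in estimator, tuned by $d$ alone, attains this rate in all these models. It is asymptotically efficient whenever the second term is negligible. The proof rests on an exact formula for the finite-sample bias of the nonparametric g-formula estimator.

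## 1 Introduction

Observational studies often adjust for diagnoses, procedures and other categorical variables whose combinations are as numerous as the subjects. The problem is worse when treatment changes over time, because each decision must be adjusted for the whole covariate history. The g-formula of Robins (1986) identifies the causal effect, but many of its conditional probabilities must then be estimated from a few records or from none.

Zeng, Balakrishnan, Han and Kennedy (2024) began the minimax analysis of this problem. They considered one treatment decision, a covariate with $d$ categories, and propensity scores in $[\epsilon,1-\epsilon]$. They bounded the mean squared error of the plug-in estimator by a multiple of $d^2/(n\epsilon)^2+1/(n\epsilon)$. For fixed $\epsilon$ and $d\lesssim n\log n$, they proved a minimax lower bound of order $d^2/(n\log n)^2+1/n$. Tan and Syrgkanis (2026) matched that lower bound for each fixed $\epsilon$, using a pilot sample and polynomial approximation in sparse categories.

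These results have two restrictions. The first is the uniform bound on the propensity score, which is a strong assumption when there are many covariates (D'Amour et al., 2021). Without it, parametric rates can fail even in low dimensions (Khan and Tamer, 2010). The second is the single decision. With $T$ decisions the estimand involves products of $T$ ratios, so it is no longer a sum of functions of separate cells. Ren et al. (2021) obtained nearly horizon-free bounds in Markov models. For history-dependent estimated propensities, Zhou et al. (2025) obtained bias bounds that grow exponentially with the horizon. To our knowledge, the large-$d$ minimax rate has not been determined under moment conditions on overlap, even for $T=1$, or for the general longitudinal g-formula.

Several of our tools have earlier sources. Polynomial bias correction for large alphabets was developed by Jiao et al. (2015) and Wu and Yang (2019), and applied to bandit policy evaluation by Ma et al. (2022). The generalized jackknife goes back to Schucany et al. (1971); see also Jiao and Han (2020). Our representation of the plug-in estimator is related to the redistribution algorithms of Efron (1967) and Malani (1995), and to the replay evaluators of Mandel et al. (2016). Exact bias formulas for the Kaplan–Meier estimator appear in Chen et al. (1982) and Stute (1994). The link between interlacing and mixtures of exponential laws is classical (Steutel, 1967; Kerov, 1998).

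Our contributions are as follows.

1. We show that the bias of the plug-in g-formula estimator is, up to sign, a positive mixture of geometric sequences in the sample size. We also bound its variance with no dependence on $T$ or $d$.
2. We construct a jackknife estimator and prove a matching lower bound for every horizon and every overlap condition described in the abstract. The known rate is the case of one decision and fixed strict positivity.
3. We find the rate when only a moment of order $\gamma>0$ of the inverse propensity score is bounded. The exponent of the high-dimensional term changes from $2$ to $2\gamma/(1+\gamma)$.
4. We prove asymptotic efficiency whenever that term is negligible, however quickly $T$ grows.

Section 2 defines the model and Section 3 gives the main results. Sections 4 and 5 examine the roles of overlap and of the horizon. The efficiency result and all proofs are in the appendix.

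## 2 Setup and Notation

### 2.1 Data Generating Process

We observe $n$ independent records with the law of
$$Z=(X_1,A_1,\dots,X_T,A_T,Y).$$
Each $X_t$ takes finitely many values, $A_t\in\{0,1\}$ and $Y\in[0,1]$. No Markov property is assumed.

A *history* is a vector $h=(x_1,\dots,x_t)$ with $0\le t\le T$, and $h^-$ is $h$ without its last entry. A *path* is a history of length $T$. A record *reaches* $h$ if $(X_1,\dots,X_t)=h$ and $A_1=\dots=A_{t-1}=1$. It *passes* $h$ if also $A_t=1$. Every record passes the empty history $\emptyset$.

Let $a_h$ and $b_h$ be the probabilities of reaching and passing $h$, and let $N_h$ and $M_h$ be the corresponding sample counts. We consider only histories with $a_h>0$. Define
$$\pi_h=b_h/a_h,\qquad G_h=G_{h^-}\pi_h,\qquad G_\emptyset=1.$$
These are the propensity score and the cumulative propensity score. Along a given path we write $a_t,b_t,\pi_t,G_t$ for the values at its initial segment of length $t$. The events involved are nested, so
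$$1=b_0\ge a_1\ge b_1\ge a_2\ge\dots\ge a_T\ge b_T. \tag{1}$$

### 2.2 Causal Assumptions and Other Notation

Assume every $\pi_h$ is positive. Put $p_h=b_h/G_h$, and for a path $\ell$ put $\mu_\ell=\mathbb E[Y\mid Z\text{ passes }\ell]$. Since $p_h/p_{h^-}=a_h/b_{h^-}$, the numbers $p_\ell$ form a distribution on paths, under which $p_h$ is the probability of beginning with $h$. We denote this distribution by $\mathbb P^*$ and its expectation by $\mathbb E^*$. The estimand is the g-formula
$$\psi=\sum_\ell p_\ell\mu_\ell=\mathbb E^*[\mu].$$

Under consistency and sequential exchangeability, $\psi$ is the mean outcome had everyone always been treated (Robins, 1986). Any deterministic dynamic regime is covered by letting $A_t$ indicate adherence to it. For $T=1$, $\psi=\mathbb E[\mathbb E(Y\mid X,A=1)]$ and $\mathbb P^*$ is the law of $X$.

Let $\Omega=1/G_T$. Call $\Phi:(0,\infty)\to(0,\infty]$ a *gauge* if $\Phi(1)=1$ and $\Phi(x)/x$ is nondecreasing. Fix a gauge, an integer $d\ge2$ and $\epsilon\in(0,1]$.

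**Assumption 1 (Dimension).** There are at most $d$ paths such that every history with $\pi_h<1$ is an initial segment of one of them.

**Assumption 2 (Average overlap).** $\mathbb E^*\Phi(\epsilon\Omega)\le1$.

Let $\mathcal D_T(d,\epsilon,\Phi)$ be the set of laws satisfying both assumptions. Assumption 1 holds whenever there are at most $d$ paths in all. Strict positivity, $G_T\ge\epsilon$, corresponds to the gauge equal to $x$ for $x\le1$ and to $\infty$ for $x>1$.

Our rates are expressed through
$$\Delta_\Phi(\delta)=\inf_{x>0}\Big\{\delta x+\frac1{\Phi(x)}\Big\},\qquad \Delta=\Delta_\Phi\Big(\frac d{n\epsilon\log d}\Big).$$
The definition gives
$$\Delta_\Phi(\delta)\ge1\wedge\delta,\qquad \Delta_\Phi(c\delta)\le c\,\Delta_\Phi(\delta)\quad(c\ge1). \tag{2}$$

Along a path, set $\beta_0=1$ and $\beta_t=1-\pi_t$ for $t\ge1$. Telescoping gives $\sum_{t=0}^T\beta_t/G_t=\Omega$. We also use
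$$K=\sum_{t=0}^T\frac{\beta_t}{b_t},\qquad V=\mathbb E^*\Omega,\qquad V_m=\mathbb E^*\Big[\Omega\Big(1\wedge\frac Km\Big)\Big].$$
Geometric variables take values in $\{1,2,\dots\}$, and $\mathbb P_n$ denotes the sample average. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute unless stated otherwise.

## 3 Average Treatment Effects

The average treatment effect is the difference between $\psi$ and its analogue for the regime that never treats. We therefore concentrate on $\psi$.

Let $t_i$ be the length of the longest history passed by record $i$. For $0\le t\le t_i$, put $W_{it}=\prod_{s=1}^tN_{h_s}/M_{h_s}$, where the $h_s$ are the histories of that record. Substituting empirical frequencies in the g-formula, with $0/0=0$, gives the plug-in estimator
$$\hat\psi=\hat\psi_n=\frac1n\sum_{i:\,t_i=T}W_{iT}Y_i.$$
For $m\le n$, let $U_m$ be the average of this estimator over all subsamples of size $m$.

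We analyze it through the following procedure, which we call the *relay*. Given an ordered list of records, set $H_0=\emptyset$. For $t=0,\dots,T$:

- let $J_t$ be the position of the first record that passes $H_t$, and call that record the *holder* at time $t$;
- if $t<T$, let $H_{t+1}$ consist of the first $t+1$ covariates of the holder.

Thus we follow the first subject until treatment stops, switch to the first subject with the same history who continued, and so on. Put $\tau=J_T$, and let $Y_\tau$ be the outcome of the last holder. If some holder does not exist, put $\tau=\infty$.

For a function $g$ on $\{1,\dots,n\}$, extended by zero, define
$$F_g=\mathbb E_\sigma[Y_\tau\, g(\tau)],$$
where $\mathbb E_\sigma$ averages over all orderings of the observed sample.

**Proposition 1.** For $t\le t_i$, record $i$ is the holder at time $t$ in a fraction $W_{it}/n$ of the orderings. Consequently $U_m=\mathbb E_\sigma[Y_\tau I(\tau\le m)]$ for every $m\le n$, and $\hat\psi=U_n$.

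### 3.1 Upper Bound

On an infinite sample, the relay produces an exact draw of the counterfactual outcome. The bias of $\hat\psi$ therefore comes from relays that need more than $n$ records, and it can be computed.

**Proposition 2.** Each path has weights $\nu_1,\dots,\nu_T\ge0$, with $\sum_t\nu_t\le1$ and $\sum_t\nu_t/b_t=K-1$, such that for every $m\ge1$,
$$\psi-\mathbb E\hat\psi_m=\mathbb E^*\Big[\mu\sum_{t=1}^T\nu_t(1-b_t)^{m-1}\Big].$$

For $T=1$ we have $\nu_1=1-\pi_1$, which recovers Proposition 2 of Zeng et al. (2024). For larger $T$ the weights remain nonnegative. A correction that works for one geometric sequence therefore works at every horizon.

**Proposition 3.** Suppose $|g|\le1$.

(i) $\operatorname{Var}(F_g)\le16V/n$. Moreover, $\operatorname{Var}(\hat\psi)\le4V/n$.

(ii) If $1\le m\le n$ and $g$ vanishes on $\{1,\dots,m\}$, then $\operatorname{Var}(F_g)\le60\sqrt{VV_m}/n$.

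Part (ii) applies to differences between subsample averages. It allows us to multiply them by large coefficients. Before doing so, we record the risk of the uncorrected estimator.

**Theorem 1.** For $\epsilon\le1/4$,
$$\sup_{\mathcal D_T(d,\epsilon,\Phi)}\mathbb E(\hat\psi-\psi)^2\asymp1\wedge\Big\{\frac1{n\epsilon}+\Delta_\Phi\Big(\frac d{n\epsilon}\Big)^2\Big\}.$$

To reduce the bias, let $L=\lceil(\log d)/16\rceil$ and let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$. Define coefficients $c_j$ by
$$q(y)=\frac{1-\mathsf T_L(2y-1)}{2L^2(1-y)}=\sum_{j=0}^{L-1}c_jy^j.$$
If $n\ge2L$, put $r=\lfloor n/(2L)\rfloor$ and $m_j=\lfloor n/2\rfloor+1+jr$, so that $m_{L-1}\le n$. Our estimator is
$$\tilde\psi=\sum_{j=0}^{L-1}c_jU_{m_j}. \tag{3}$$
If $n<2L$, put $\tilde\psi=\hat\psi$. Let $\tilde\psi^c$ be $\tilde\psi$ clipped to $[0,1]$.

**Theorem 2.** For all $n,T\ge1$, $d\ge2$, $\epsilon\in(0,1]$ and all gauges $\Phi$,
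$$\sup_{\mathcal D_T(d,\epsilon,\Phi)}\mathbb E(\tilde\psi^c-\psi)^2\lesssim1\wedge\Big\{\frac1{n\epsilon}+\Delta^2\Big\}.$$

**Remark 1.** The estimator uses neither $\epsilon$ nor $\Phi$, and it can be computed exactly in polynomial time. Under a random ordering, when the holder fails to pass $h$, the $M_h$ possible successors occupy a uniformly random subset of the later positions. The holder and its position thus form a Markov chain, and dynamic programming gives all the $U_m$.

### 3.2 Minimax Lower Bound

**Theorem 3.** For all $n,T\ge1$, $d\ge2$, $\epsilon\in(0,1/4]$ and all gauges $\Phi$,
$$\inf_{\check\psi}\ \sup_{\mathcal D_T(d,\epsilon,\Phi)}\mathbb E(\check\psi-\psi)^2\asymp1\wedge\Big\{\frac1{n\epsilon}+\Delta^2\Big\}.$$
The same rate holds for the average treatment effect when both regimes satisfy Assumptions 1 and 2.

The lower bound uses moment matching. As in Zeng et al. (2024), the prior places the treated and untreated masses of each category on a line. We use explicit interpolation weights, and our two hypotheses differ only in the outcomes. They induce the same law of covariates and treatments, which keeps the constants uniform in the propensity level.

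Take $T=1$, strict positivity and a fixed $\epsilon$. The term $\Delta^2$ matters only for $d\gtrsim\sqrt n$, and the risk is of constant order for $d\ge n^2$. We may therefore replace $\log d$ by $\log n$. This recovers the rate of Zeng et al. (2024) and Tan and Syrgkanis (2026).

## 4 Role of Overlap

Write $\delta=d/(n\epsilon\log d)$ and suppose $\delta\le1$. Theorem 3 gives the following rates. In the last column, $\epsilon$ and $\gamma$ are fixed.

| Condition on $\Omega$ | $\Phi(x)$ | Minimax risk | Risk is $O(1/n)$ if and only if |
|---|---|---|---|
| Bounded | $\infty$ for $x>1$ | $\frac1{n\epsilon}+\delta^2$ | $d=O(\sqrt n\log n)$ |
| Exponential moment | $\frac{e^x-1}{e-1}$ | $\frac1{n\epsilon}+\delta^2\log^2(e/\delta)$ | $d=O(\sqrt n)$ |
| Moment of order $\gamma>1$ | $x^\gamma$ | $\frac1{n\epsilon}+\delta^{2\gamma/(1+\gamma)}$ | $d=O(n^{(\gamma-1)/(2\gamma)}\log n)$ |
| Bounded mean | $x$ | $\delta$ | $d=O(1)$ |

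For every gauge, $\delta\le\Delta_\Phi(\delta)\le2\sqrt\delta$. Uniform consistency is therefore possible exactly when $d/\log d=o(n\epsilon)$, whatever the gauge. The parametric rate is much more sensitive. In the last row the efficiency bound is $O(1/\epsilon)$ throughout the model, yet any diverging $d$ rules out that rate.

The method also covers moments of order below one, for which $x^\gamma$ is not a gauge.

**Theorem 4.** Let $0<\gamma<1$ and $\epsilon\le1/4$. Under Assumption 1 and the condition $\mathbb E^*(\epsilon\Omega)^\gamma\le1$, the minimax risk is of order
$$1\wedge\Big(\frac d{n\epsilon\log d}\Big)^{2\gamma/(1+\gamma)},$$
with constants depending only on $\gamma$. It is attained by $\tilde\psi^c$ with $L=\lceil\gamma(\log d)/16\rceil$.

## 5 Role of the Horizon

The horizon affects Theorem 3 only through $d$ and the cumulative overlap. Under the usual period-by-period positivity assumption, this gives the following.

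**Corollary 1.** Suppose Assumption 1 holds and $\pi_h\ge\epsilon_0$ for every nonempty history, where $\epsilon_0\le1/4$. The minimax risk over these laws is, up to absolute constants,
$$1\wedge\Big\{\frac1{n\epsilon_0^T}+\Big(\frac d{n\epsilon_0^T\log d}\Big)^2\Big\}.$$

In survival analysis, $T$ may instead be very large while $d$ and $\epsilon$ stay fixed. Let $X_1$ be a baseline stratum and $A_1$ the treatment. For $t\ge2$, let $X_t$ record vital status and let $A_t$ indicate remaining uncensored, with $A_t=1$ after death. Censoring then occurs along only one path per stratum, so $d$ is the number of strata. The plug-in estimator is a standardized stratified Kaplan–Meier estimator. Theorem 2 bounds the risk of its jackknife uniformly in the number of censoring times.

## 6 Discussion

We have determined the minimax risk for discrete confounding under general average overlap conditions and for any number of treatment decisions. Once the number of paths and the cumulative overlap are fixed, the longitudinal problem has the same rate as the one-period problem. Reweighting subsample averages of the plug-in estimator attains that rate.

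Our constants, including the choice of $L$, are conservative, and we make no claim about gains at moderate sample sizes. A data-driven choice of $L$ would be useful, as would a variance estimator that is valid uniformly in $T$. Markov models are another direction, since there the number of states should replace the number of paths.

# Appendix

## A Asymptotic Normality of the Jackknife Estimator

Let $Q_h=\mathbb E^*[\mu\mid\text{the path begins with }h]$. For a record $z$, let $t(z)$ be the length of the longest history it passes. Write $Q_t$ and $G_t$ for the values at its history of length $t$, and put $Q_{T+1}=Y$. The efficient influence function of $\psi$ (see Bang and Robins, 2005) is
$$\varphi(z)=\sum_{t=0}^{t(z)}\frac{Q_{t+1}-Q_t}{G_t}.$$

**Theorem 5.** If $n\ge2L$, then uniformly over $\mathcal D_T(d,\epsilon,\Phi)$,
$$\mathbb E(\tilde\psi-\psi-\mathbb P_n\varphi)^2\lesssim\Delta^2+\Delta^{2/3}(n\epsilon)^{-2/3}.$$
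In particular, fix $\epsilon$ and $\Phi$, let $T$ be arbitrary, and suppose $\sqrt n\,\Delta\to0$. Along any sequence of laws in the model with $\operatorname{Var}\varphi$ bounded away from zero,
$$\sqrt{n/\operatorname{Var}\varphi}\;(\tilde\psi-\psi)\xrightarrow{d}N(0,1).$$

## B Proof of Main Results

We use three lemmas, which are proved in Appendix C. Put $J_{-1}=0$, and let $B_t=I(J_t>J_{t-1})$ indicate that a new holder takes over at time $t$.

**Lemma 1.** Run the relay on an infinite i.i.d. sequence, and let $\mathcal F_t=\sigma(H_s,J_s:s\le t)$.

(a) Given $\mathcal F_t$, the holder has the law of $Z$ conditioned on passing $H_t$. The later records are i.i.d. copies of $Z$, independent of the holder.

(b) $H_T$ has law $\mathbb P^*$. Given $H_T$, the outcome $Y_\tau$ and the increments $J_t-J_{t-1}$, $0\le t\le T$, are mutually independent. The outcome has mean $\mu_{H_T}$. The $t$th increment is geometric with parameter $b_t$ with probability $\beta_t$, and is zero otherwise. In particular, $\mathbb E[\tau\mid H_T]=K$.

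Write $G_{it}$ for the cumulative propensity score along record $i$, and put $\omega_i=1/G_{it_i}$.

**Lemma 2.** For integers $k\ge1$ and $t\le t_i$, and for real $y\ge0$,
$$\mathbb E[W_{it}^k\mid Z_i]\le k!\,G_{it}^{-k},\qquad \mathbb E[\omega_i^2I(\omega_i>y)]\le2\,\mathbb E^*[\Omega I(\Omega>y)].$$
In particular, $\mathbb E\omega_i^2\le2V$.

**Lemma 3.** In $\mathcal D_T(d,\epsilon,\Phi)$, for every real $m>0$,
$$\mathbb E^*\Big[1\wedge\frac Km\Big]\le\Delta_\Phi\Big(\frac d{m\epsilon}\Big),\qquad V\le\frac2\epsilon,\qquad V_m\le\frac md\,\Delta_\Phi\Big(\frac d{m\epsilon}\Big)^2.$$
The first inequality needs only that $\Phi$ be positive and nondecreasing.

### B.1 Proof of Proposition 1

Let $h_0,\dots,h_t$ be the histories of record $i$. Let $\mathcal R_s$ and $\mathcal S_s$ be the sets of records that reach and pass $h_s$. Then $\mathcal S_0\supseteq\mathcal R_1\supseteq\mathcal S_1\supseteq\cdots$.

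Record $i$ is the holder at time $t$ exactly when the first member of $\mathcal S_{s-1}$ lies in $\mathcal R_s$ for each $1\le s\le t$, and $i$ is first in $\mathcal S_t$. The $s$th event has probability $N_{h_s}/M_{h_{s-1}}$. It is independent of the relative order within $\mathcal R_s$, which determines all the subsequent events. The probability is therefore
$$\frac1{M_{h_t}}\prod_{s=1}^t\frac{N_{h_s}}{M_{h_{s-1}}}=\frac{W_{it}}n.$$

Taking $t=T$ gives $\hat\psi=\mathbb E_\sigma[Y_\tau I(\tau\le n)]$. The variable $Y_\tau I(\tau\le m)$ depends only on the first $m$ records. Conditioning on the set of those records gives the formula for $U_m$. ∎

### B.2 Proof of Proposition 2

By Proposition 1 and exchangeability, $\mathbb E\hat\psi_m=\mathbb E[Y_\tau I(\tau\le m)]$ for the infinite relay. Lemma 1 then gives
$$\psi-\mathbb E\hat\psi_m=\sum_\ell p_\ell\mu_\ell\,\mathbb P(\tau>m\mid H_T=\ell). \tag{4}$$

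Fix $\ell$, and let $\mathcal I=\{t\ge1:\pi_t<1\}$. A geometric variable with parameter $b$ has generating function $b/(\theta+b)$ at the point $1/(1+\theta)$. Hence, for $\theta\ge0$,
$$\mathbb E[(1+\theta)^{-(\tau-1)}\mid H_T=\ell]=\prod_{t\in\mathcal I}\Big(\pi_t+\frac{(1-\pi_t)b_t}{\theta+b_t}\Big)=G_T\prod_{t\in\mathcal I}\frac{\theta+a_t}{\theta+b_t}.$$

By (1), the numbers $b_t$, $t\in\mathcal I$, are distinct. Partial fractions turn the last expression into $G_T+\sum_{t\in\mathcal I}\nu_tb_t/(\theta+b_t)$, where
$$\nu_t=G_T\,\frac{a_t-b_t}{b_t}\prod_{s\in\mathcal I\setminus\{t\}}\frac{a_s-b_t}{b_s-b_t}.$$
For $s<t$, the numerator and denominator are both positive. For $s>t$, the numerator is nonpositive and the denominator is negative. Thus $\nu_t\ge0$. Set $\nu_t=0$ for $t\notin\mathcal I$.

Taking $\theta=0$ gives $G_T+\sum_t\nu_t=1$. So, given $\ell$, the variable $\tau-1$ is zero with probability $G_T$ and geometric with parameter $b_t$ with probability $\nu_t$. Its mean is $\sum_t\nu_t/b_t=K-1$, and
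$$\mathbb P(\tau>m\mid H_T=\ell)=\sum_t\nu_t(1-b_t)^{m-1}.$$
Substituting in (4) completes the proof. ∎

### B.3 Proof of Proposition 3

Let $\tau^{(i)}$ and $F_g^{(i)}$ come from the relay in which record $i$ keeps its position but is treated as passing no history, not even $\emptyset$. Then $F_g^{(i)}$ does not depend on $Z_i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}(F_g)\le\sum_i\mathbb E(F_g-F_g^{(i)})^2.$$
The two relays agree on every ordering in which $i$ is never the holder.

**Part (i).** Once record $i$ becomes the holder, it remains so through time $t_i$. By Proposition 1, it is ever the holder with probability $W_{it_i}/n$. Hence $|F_g-F_g^{(i)}|\le2W_{it_i}/n$, and the factor $2$ can be dropped if $0\le g\le1$. Lemma 2 gives $\mathbb EW_{it_i}^2\le2\mathbb E\omega_i^2\le4V$, which proves both bounds.

**Part (ii).** For $0\le t\le t_i$, define
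$$v_{it}=\mathbb E_\sigma\big[I(i\text{ takes over at time }t)\{I(\tau>m)+I(\tau^{(i)}>m)\}\big].$$
Then $|F_g-F_g^{(i)}|\le\sum_tv_{it}$. With $W_{i,-1}=0$, Proposition 1 gives $v_{it}\le2(W_{it}-W_{i,t-1})/n$. Therefore
$$\Big(\sum_tv_{it}\Big)^2\le2\sum_tv_{it}\sum_{s\le t}v_{is}\le\frac4n\sum_tv_{it}W_{it}.$$
The Cauchy–Schwarz inequality now yields
$$\operatorname{Var}(F_g)\le\frac4n\sqrt{I_1I_2},\qquad I_1=\mathbb E\sum_{i,t}\frac{v_{it}}{G_{it}},\qquad I_2=\mathbb E\sum_{i,t}v_{it}W_{it}^2G_{it}. \tag{5}$$

*Bound on $I_2$.* Fix $i$ and omit it from $W$ and $G$. Since $W_t$ is nondecreasing, summation by parts gives
$$\sum_{t\le t_i}(W_t-W_{t-1})W_t^2G_t\le\sum_{t\le t_i}(W_t^3-W_{t-1}^3)G_t=W_{t_i}^3G_{t_i}+\sum_{t<t_i}W_t^3(G_t-G_{t+1}).$$
By Lemma 2, the expectation of the right side given $Z_i$ is at most
$$6\omega_i^2+6\int_{1/\omega_i}^1y^{-3}\,dy\le9\omega_i^2.$$
Thus $I_2\le18\,\mathbb E\omega_1^2\le36V$.

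*Bound on $I_1$.* A randomly ordered sample is again i.i.d. Extending it to an infinite sequence does not change the events defining $v_{it}$, because $m\le n$. Let $\tau_t'$ be the final position of the relay that skips position $J_t$. Then
$$I_1\le\mathbb E\sum_{t=0}^T\frac{B_t}{G_{H_t}}\{I(\tau>m)+I(\tau_t'>m)\}.$$

On $\{B_t=1\}$, the skipping relay arrives at the same history $H_t$. By Lemma 1(a), it waits for an additional geometric time with parameter $b_{H_t}$. Its subsequent increments are independent of that time and have the same conditional law as those of the original relay.

Introduce a variable $\xi_t$ that, given the whole original relay, is geometric with parameter $b_{H_t}$. Given $\mathcal F_t$ and on $\{B_t=1\}$, the variable $\tau_t'$ has the law of $\tau+\xi_t$. Hence
$$I_1\le2\,\mathbb E\sum_{t=0}^T\frac{B_t}{G_{H_t}}I(\tau+\xi_t>m).$$

Condition on $H_T$. The expectation of the sum is at most $\sum_t\beta_t/G_t=\Omega$. Also, $\mathbb E[\tau+\xi_t\mid H_T,B_t=1]\le K+2/b_t$ by Lemma 1(b). Markov's inequality and $1/G_t\le\Omega$ give the second bound
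$$\frac1m\sum_t\frac{\beta_t}{G_t}\Big(K+\frac2{b_t}\Big)\le\frac{3\Omega K}m.$$
Thus $I_1\le6V_m$. Substituting in (5) proves the claim, since $4\sqrt{216}<60$. ∎

### B.4 Proof of Theorem 2

Clipping cannot increase the error, and it keeps the error at most one. If $n<2L$, then $n\lesssim d/\log d$, so $\Delta\gtrsim1$ by (2) and the result follows. Assume $n\ge2L$.

**The polynomial.** With $2y-1=\cos\vartheta$,
$$q(y)=\frac{\sin^2(L\vartheta/2)}{L^2\sin^2(\vartheta/2)}.$$
Thus $\sum_jc_j=q(1)=1$, and $0\le q(y)\le1\wedge\{L^2(1-y)\}^{-1}$ on $[0,1]$.

The roots of $q$, with multiplicity, are $\cos^2(k\pi/L)$ for $1\le k<L$. They are nonnegative, so the coefficients alternate in sign. The Chebyshev recurrence gives $\mathsf T_L(3)\le6^L$, and hence
$$\sum_j|c_j|=|q(-1)|\le\frac{1+\mathsf T_L(3)}{4L^2}\le6^L.$$

**Bias.** By Proposition 2,
$$\psi-\mathbb E\tilde\psi=\mathbb E^*\Big[\mu\sum_t\nu_t\rho(b_t)\Big],\qquad\rho(b)=(1-b)^{m_0-1}q\big((1-b)^r\big).$$
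Clearly $0\le\rho\le1$. Since $m_0-1\ge r\ge n/(4L)$, for $0<b<1$ we also have
$$\rho(b)\le\frac1{L^2\{(1-b)^{-r}-1\}}\le\frac1{L^2rb}\le\frac4{nLb}.$$
The properties of the $\nu_t$, Lemma 3 and (2) give
$$0\le\psi-\mathbb E\tilde\psi\le\mathbb E^*\Big[1\wedge\frac{4K}{nL}\Big]\le\Delta_\Phi\Big(\frac{4d}{n\epsilon L}\Big)\le64\Delta. \tag{6}$$

**Variance.** Proposition 3(i) and Lemma 3 give $\operatorname{Var}(\hat\psi)\le8/(n\epsilon)$. By Proposition 1,
$$\tilde\psi-\hat\psi=F_g,\qquad g(k)=-\sum_jc_jI(m_j<k\le n).$$
This function vanishes for $k\le m_0$ and is bounded by $6^L$. As $n/2<m_0\le n$, Lemma 3 and (2) give
$$V_{m_0}\le4n\Delta^2(\log d)^2/d. \tag{7}$$
Our choice of $L$ ensures $36^L\le36d^{1/4}$. Proposition 3(ii) therefore yields
$$\operatorname{Var}(\tilde\psi-\hat\psi)\lesssim\frac{d^{1/4}\log d}{\sqrt d}\,\frac\Delta{\sqrt{n\epsilon}}\lesssim\frac\Delta{\sqrt{n\epsilon}}. \tag{8}$$
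The last expression is at most $\Delta^2+1/(n\epsilon)$. Together with (6), this proves the theorem. ∎

### B.5 Proof of Theorem 3

Theorem 2 gives the upper bound, and applying it to both regimes covers the average treatment effect.

For the lower bound we use one-period laws with binary outcomes, propensity scores at most $1/2$, and $Y=0$ whenever $A=0$. They extend to any $T$ by taking $X_t$ constant and $A_t=A_1$ for $t\ge2$. The regime that never treats then has mean outcome zero and inverse propensity score at most $2$. It satisfies both assumptions, and the average treatment effect equals $\psi$.

**The parametric term.** Take one category with propensity score $\epsilon$ and $\mu=\frac12\pm\frac14(1\vee n\epsilon)^{-1/2}$. Both laws belong to the model because $\Phi(1)=1$. The Kullback–Leibler divergence between the two samples is at most $4/3$. The two-point method (Tsybakov, 2009, Theorem 2.2) gives risk $\gtrsim1\wedge(n\epsilon)^{-1}$.

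**The high-dimensional term.** For $0<\alpha\le1/4$ and $0<u\le1$, let $\mathcal L(\alpha,u)$ consist of one-period laws as above, on $d$ categories, with
$$\pi_k\in[\alpha,1/2]\quad(k<d),\qquad\pi_d=1/2,\qquad\sum_{k<d}p_k\le u.$$

**Lemma 4.** The minimax risk over $\mathcal L(\alpha,u)$ is $\gtrsim\{u\wedge d/(n\alpha\log d)\}^2$.

For $x\ge1$ with $\Phi(x)<\infty$, take $\alpha=\epsilon/x$ and $u=1/(2\Phi(x))$. Every law in $\mathcal L(\alpha,u)$ satisfies
$$\mathbb E^*\Phi(\epsilon\Omega)\le u\Phi(x)+\Phi(1/2)\le1. \tag{9}$$
With $\delta=d/(n\epsilon\log d)$, the minimax risk is thus $\gtrsim s(\delta)^2$, where
$$s(\delta)=\sup_{x\ge1}\{\delta x\wedge1/\Phi(x)\}.$$
It remains to show, for every $\delta>0$, that
$$s(\delta)\ge\tfrac13\{1\wedge\Delta_\Phi(\delta)\}. \tag{10}$$

Taking $x=1$ gives $s(\delta)\ge1\wedge\delta$, which settles the case $\delta\ge1$. Otherwise $x=2s(\delta)/\delta$ is at least one, and $\delta x>s(\delta)$. The definition of $s$ then forces $1/\Phi(x)\le s(\delta)$. Hence $\Delta_\Phi(\delta)\le3s(\delta)$. ∎

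### B.6 Proof of Theorem 1

By (4) and Markov's inequality, the absolute bias is at most $\mathbb E^*[1\wedge K/n]$. The upper bound follows from Lemma 3, Proposition 3(i) and $\hat\psi\in[0,1]$.

The parametric part of the lower bound follows from Theorem 3. For the other part, take $\alpha$ and $u$ as in (9). Give each of the first $d-1$ categories propensity score $\alpha$, treated outcome one, and mass $\{u/(d-1)\}\wedge\{1/(2n\alpha)\}$. Put the remaining mass in a category with propensity score $1/2$.

This law belongs to $\mathcal L(\alpha,u)$. By Proposition 2, its absolute bias is at least $\frac38\{u\wedge(d-1)/(2n\alpha)\}$. Taking the supremum over $x$ and applying (10) with $\delta=d/(n\epsilon)$ completes the proof. ∎

### B.7 Proof of Theorem 4

In this proof, constants may depend on $\gamma$. Put $\Phi(x)=x^\gamma$, so that $\Delta_\Phi(\delta)\asymp\delta^{\gamma/(1+\gamma)}$. Inequality (9) holds with $u=(1-2^{-\gamma})x^{-\gamma}$. Lemma 4 and (10) then give the lower bound.

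For the upper bound we may assume $n\epsilon\ge1$ and $n\ge2L$, since otherwise the claimed rate is of constant order. The argument for (6) bounds the bias by $64\Delta/\gamma$. It remains to bound the variance of $\tilde\psi=F_g$, where now $g(k)=\sum_jc_jI(k\le m_j)$ and $|g|\le6^L$.

Fix $y\ge1$ and call a history *bad* if $G_h<1/y$. Modify each record that reaches a bad history. At the first such time, set its current and later treatments to one and its later covariates to fixed values. Under the modified law, the analogue of $V$ is at most $V'=\mathbb E^*(\Omega\wedge y)$.

Let $F_g'$ be computed from the modified data, with outcome zero for the modified records. Let $\hat u$ be the plug-in estimator for the modified data when the outcome is instead the indicator of modification. The original and modified relays agree until they arrive at a bad history. By Proposition 1, $\hat u$ is the fraction of orderings in which this happens. Hence $|F_g-F_g'|\le6^L\hat u$.

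Proposition 2 gives $\mathbb E\hat u\le\mathbb P^*(\Omega>y)$. Applying Proposition 3(i) to $F_g'$ and $\hat u$, we obtain
$$\operatorname{Var}(\tilde\psi)\lesssim36^L\{V'/n+\mathbb P^*(\Omega>y)^2\}.$$

The moment condition gives $V'\le y(\epsilon y)^{-\gamma}$ and $\mathbb P^*(\Omega>y)\le(\epsilon y)^{-\gamma}$. Choose $y=(n\epsilon)^{1/(1+\gamma)}/\epsilon$. Since $36^L\le36d^{\gamma/4}$,
$$\operatorname{Var}(\tilde\psi)\lesssim d^{\gamma/4}(n\epsilon)^{-2\gamma/(1+\gamma)}\lesssim\Big(\frac d{n\epsilon\log d}\Big)^{2\gamma/(1+\gamma)}.\qquad∎$$

### B.8 Proof of Corollary 1

The upper bound is Theorem 2 with strict positivity and $\epsilon=\epsilon_0^T$.

For the lower bound, start from a one-period law on $d$ categories with propensity scores at least $\epsilon_0$. Precede it by $T-1$ periods with a constant covariate and propensity score $\epsilon_0$. Give records that stop treatment during those periods a fixed continuation.

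The number of records reaching the last period has a law that does not depend on the one-period law. By Markov's inequality, it is at most $n'=\lceil2n\epsilon_0^{T-1}\rceil$ with probability at least $1/2$. Conditionally on this event, the data can be simulated from $n'$ one-period records. The minimax risk is therefore at least half the one-period risk at sample size $n'$. Since $n'\epsilon_0\le3(1\vee n\epsilon_0^T)$, Theorem 3 gives the claim. ∎

### B.9 Proof of Theorem 5

Let $\varphi_m(z)=m\{\mathbb E[\hat\psi_m\mid Z_1=z]-\mathbb E\hat\psi_m\}$.

**Step 1: $\varphi_m\to\varphi$.** By Proposition 1,
$$\varphi_m(z)=\sum_{j\le m}\big\{\mathbb E[Y_\tau I(\tau\le m)\mid Z_j=z]-\mathbb E[Y_\tau I(\tau\le m)]\big\}.$$
The $j$th term is at most $\mathbb P(\tau\ge j)$ in absolute value, because a relay that has already finished is unaffected by $Z_j$. Since $\mathbb E\tau<\infty$, dominated convergence gives the limit $\sum_j\{\mathbb E[Y_\tau\mid Z_j=z]-\psi\}$. This limit has mean zero.

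Say that the relay waits at $h$ at step $j$ if $H_t=h$ and $J_{t-1}<j\le J_t$, where $t$ is the length of $h$. This event is determined by the first $j-1$ records. On it, the conditional mean of $Y_\tau$ is $Q_h$. Revealing $Z_j=z$ changes that mean to $Q_{t(z)+1}$ if $z$ passes $h$, and leaves it unchanged otherwise.

By Lemma 1, the expected number of steps spent waiting at a nonempty $h$ is $p_h(1-\pi_h)/b_h=G_h^{-1}-G_{h^-}^{-1}$. At $\emptyset$ it is one. With $G_{-1}^{-1}=0$, the limit is therefore
$$\sum_{t=0}^{t(z)}(G_t^{-1}-G_{t-1}^{-1})(Q_{t(z)+1}-Q_t),$$
which equals $\varphi(z)$ by summation by parts. This form also shows that $|\varphi(Z_i)|\le\omega_i$.

**Step 2: linearization of $\hat\psi$.** By Hoeffding's (1948) decomposition, $U_m-\mathbb EU_m$ is a sum of uncorrelated components with variances $\binom mk^2\binom nk^{-1}\sigma_k^2$, $1\le k\le m$. Here $\sum_k\binom mk\sigma_k^2=\operatorname{Var}(\hat\psi_m)$, and the first component is $\mathbb P_n\varphi_m$. Since $\binom mk/\binom nk\le(m/n)^k$,
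$$\operatorname{Var}(U_m-\mathbb P_n\varphi_m)\le(m/n)^2\operatorname{Var}(\hat\psi_m)\le4mV/n^2.$$

Proposition 3(ii) gives $\operatorname{Var}(\hat\psi_n-U_m)\le60\sqrt{VV_m}/n$ for every $n\ge m$. The first Hoeffding component of this difference is $\mathbb P_n(\varphi_n-\varphi_m)$, so $\mathbb E(\varphi_n-\varphi_m)^2\le60\sqrt{VV_m}$. By Step 1 and Fatou's lemma, the same bound holds for $\mathbb E(\varphi-\varphi_m)^2$. Combining these bounds gives
$$\operatorname{Var}(\hat\psi-\mathbb P_n\varphi)\lesssim mV/n^2+\sqrt{VV_m}/n.$$

We have $V_m\le(n/m)V_n$ and $1/n\le V_n/V\le1$. Choosing $m=\lceil n(V_n/V)^{1/3}\rceil$ yields
$$\operatorname{Var}(\hat\psi-\mathbb P_n\varphi)\lesssim V^{2/3}V_n^{1/3}/n\lesssim\Delta^{2/3}(n\epsilon)^{-2/3},$$
where the last step uses $V\le2/\epsilon$, $V_n\le V_{m_0}$ and (7).

**Step 3: conclusion.** Add (8) and the square of (6). The term $\Delta/\sqrt{n\epsilon}$ is a weighted geometric mean of the two terms in the theorem, so the first assertion follows.

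If $\sqrt n\,\Delta\to0$, then $\Phi(x)/x\to\infty$, because otherwise $\Delta$ is at least a constant multiple of $n^{-1/2}$. Lemma 2 and inequality (12) below give
$$\mathbb E[\varphi^2I(|\varphi|>y)]\le2y/\Phi(\epsilon y).$$
The right side tends to zero as $y\to\infty$, uniformly over the model. The Lindeberg central limit theorem completes the proof. ∎

## C Proof of Auxiliary Results

### C.1 Proof of Lemma 1

An event $\{H_s=h_s,\,J_s=j_s\text{ for all }s\le t\}$ is an intersection of conditions on the individual records $1,\dots,j_t$. The condition on record $j_t$ is exactly that it passes $h_t$. This proves (a).

Given $\mathcal F_t$, the next history is therefore a given one-step extension $h$ of $H_t$ with probability $a_h/b_{h^-}=p_h/p_{h^-}$. The holder then passes $h$ with probability $\pi_h$. Otherwise the next holder comes later in the list, since no earlier record passes $h^-$. The waiting time is geometric with parameter $b_h$.

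The transition probabilities for the histories do not involve the positions, and the law of the final outcome depends only on $H_T$. Multiplying these conditional probabilities gives (b). ∎

### C.2 Proof of Lemma 2

Condition on $Z_i$, and write $N_s,M_s$ for the counts along its histories. Let $x^{\overline k}=x(x+1)\cdots(x+k-1)$. Given $N_1,M_1,\dots,N_s$, the variable $M_s-1$ is binomial with parameters $N_s-1$ and $\pi_s$. Summing over its values gives
$$\mathbb E\big[N_s^{\overline k}/M_s^{\overline k}\,\big|\,N_1,M_1,\dots,N_s\big]=\pi_s^{-k}\,\mathbb P\{\operatorname{Bin}(N_s-1+k,\pi_s)\ge k\}\le\pi_s^{-k}.$$
Hence $\mathbb E\prod_{s\le t}N_s^{\overline k}/M_s^{\overline k}\le G_{it}^{-k}$.

The function $f(x)=x^k/x^{\overline k}$ is nondecreasing on $[1,\infty)$, with values in $[1/k!,1]$. Since $N_{s+1}\le M_s$,
$$\prod_{s\le t}\frac{f(N_s)}{f(M_s)}\le\frac{f(N_1)}{f(M_t)}\le k!.$$
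Thus $W_{it}^k\le k!\prod_{s\le t}N_s^{\overline k}/M_s^{\overline k}$, which proves the first claim.

A record first stops treatment at $h$ with probability $a_h-b_h=p_hG_{h^-}(1-\pi_h)$. It passes a path $\ell$ with probability $p_\ell G_\ell$. Therefore
$$\mathbb E[\omega_i^2I(\omega_i>y)]=\mathbb E^*\Big[\Omega I(\Omega>y)+\sum_{t=1}^T\frac{\beta_t}{G_{t-1}}I(G_{t-1}^{-1}>y)\Big].$$
The sum is at most $I(\Omega>y)\sum_t\beta_t/G_t\le\Omega I(\Omega>y)$, which proves the second claim. ∎

### C.3 Proof of Lemma 3

If $\Omega\le y$, then $G_t\ge1/y$ along the whole path. For $y\ge1$, it follows that
$$\mathbb E^*[KI(\Omega\le y)]\le1+\sum_{h\ne\emptyset:\,G_h\ge1/y}\Big(\frac1{G_h}-\frac1{G_{h^-}}\Big)\le1+d(y-1)\le dy. \tag{11}$$
Indeed, the nonzero terms lie on the $d$ paths of Assumption 1, and along each path they telescope to at most $y-1$. For $y<1$ the left side is zero, so the bound $dy$ still holds.

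By Assumption 2 and the monotonicity of $\Phi$ and of $\Phi(x)/x$, respectively,
$$\mathbb P^*(\epsilon\Omega>x)\le\frac1{\Phi(x)},\qquad\mathbb E^*[\Omega I(\epsilon\Omega>x)]\le\frac x{\epsilon\Phi(x)}. \tag{12}$$
Taking $x=1$ gives $V\le2/\epsilon$.

Put $D_x=dx/(m\epsilon)+1/\Phi(x)$. Splitting at $\Omega=x/\epsilon$ and using (11) and (12), we get
$$\mathbb E^*[1\wedge K/m]\le D_x,\qquad V_m\le\frac x\epsilon D_x\le\frac mdD_x^2.$$
Taking the infimum over $x$ completes the proof. ∎

### C.4 Proof of Lemma 4

Let $d_0$ be a large absolute constant, fixed in Step 2.

Suppose first that $d\le d_0$. Give category 1 mass $u\wedge1/(2n\alpha)$ and propensity score $\alpha$, and put the remaining mass in category $d$. Compare treated outcomes zero and one in category 1. The two samples are within total variation distance $1/2$, and the values of $\psi$ differ by the mass of category 1. The two-point method proves the claim. From now on, assume $d>d_0$.

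**Step 1: interpolation weights.** Let $\kappa=\lceil\log_2(10d)\rceil$ and $\mathcal Y=\{2,3\}\cup\{1,4,\dots,\kappa^2\}$. For $y\in\mathcal Y$, define
$$\lambda_y=\prod_{y'\in\mathcal Y\setminus\{y\}}\frac{y'}{y'-y}.$$
Lagrange interpolation at zero gives
$$\sum_y\lambda_y=1,\qquad\sum_y\lambda_yy^j=0\quad(1\le j\le\kappa). \tag{13}$$

At the square nodes,
$$|\lambda_{i^2}|=\frac{2(\kappa!)^2}{(\kappa-i)!(\kappa+i)!}\cdot\frac6{|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|}.$$
So $\sum_ii^2|\lambda_{i^2}|$ is bounded uniformly in $\kappa$. The equations of degrees zero and one in (13) then bound $\lambda_2$ and $\lambda_3$. Hence there is an absolute constant $C_0$ such that
$$1\le\Lambda:=\sum_y|\lambda_y|\le\sum_yy|\lambda_y|\le C_0.$$

**Step 2: the priors.** Set
$$\zeta=\frac u{2C_0}\wedge\frac{d-1}{500\,n\alpha\kappa},\qquad\eta=\frac{\alpha\zeta}{d-1}.$$
For $k<d$, draw $y_k$ independently with probabilities $|\lambda_y|/\Lambda$, and let $s_k$ be the sign of $\lambda_{y_k}$. Give category $k$ unnormalized treated mass $\eta y_k$ and untreated mass $\eta y_k+\eta(1/\alpha-2)$. Its total mass $w_k$ satisfies $2\eta y_k\le w_k\le\eta y_k/\alpha$, so $\pi_k\in[\alpha,1/2]$.

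Under hypothesis $\pm$, the treated outcome in category $k$ is $(1\pm s_k)/2$. Category $d$ has unnormalized mass one, propensity score $1/2$ and treated outcome mean $1/2$.

Put $S=\sum_{k<d}w_k$ and $D=\sum_{k<d}s_kw_k$. After dividing all masses by $1+S$,
$$\psi=\frac12\pm\frac D{2(1+S)}.$$
By Step 1,
$$\mathbb ES\le C_0\zeta,\qquad\mathbb ED=\frac{\zeta(1-2\alpha)}\Lambda\ge\frac\zeta{2C_0},\qquad\operatorname{Var}S\vee\operatorname{Var}D\le\frac{\zeta^2\kappa^4}{d-1}.$$

For $d_0$ large enough, Chebyshev's inequality shows that
$$\mathcal E=\{S\le2C_0\zeta,\ D\ge\zeta/(4C_0)\}$$
has probability at least $0.9$. On $\mathcal E$, both laws belong to $\mathcal L(\alpha,u)$, and $\pm(\psi-\frac12)\ge\zeta/(16C_0)$.

**Step 3: total variation.** Draw a Poisson number of records with mean $20n(1+S)$. Given the parameters, the cell counts are independent Poisson variables with means $20n$ times the unnormalized masses. After mixing over either prior, the categories remain independent.

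Let $\theta=20n\eta\le1/(25\kappa)$. In a category $k<d$, the untreated count is the sum of a Poisson variable with mean $\theta y_k$ and an independent Poisson variable with a fixed mean. Revealing the two summands can only increase total variation. The second can then be discarded, since its law is the same under both hypotheses.

Let $j$ be the treated count and $l$ the first summand. The two mixtures agree on $\{j=0\}$. When $j\ge1$, all treated outcomes in the category are equal. Summing over their two possible values, the total variation distance for the category is at most
$$\sum_{j\ge1,\,l\ge0}\Big|\frac1\Lambda\sum_y\lambda_ye^{-2\theta y}\frac{(\theta y)^{j+l}}{j!\,l!}\Big|.$$

Expand the exponential. Every term has degree at least one in $y$, and the terms of degree at most $\kappa$ vanish by (13). By the multinomial theorem, the remaining terms contribute at most
$$\sum_{m>\kappa}\frac{(4\theta\kappa^2)^m}{m!}\le\sum_{m>\kappa}(4e/25)^m\le2^{-\kappa}\le\frac1{10d}.$$
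Summing over categories, the two mixtures are within total variation distance $0.1$. This also holds for the ordered samples, because their order is uniform given the counts.

**Step 4: testing.** Suppose an estimator based on $n$ records has maximal risk $R$ over $\mathcal L(\alpha,u)$. Apply it to the first $n$ records of the Poisson sample, and choose hypothesis $+$ if it exceeds $1/2$. If there are fewer than $n$ records, choose arbitrarily. By Chebyshev's inequality, that event has probability at most $20n/(19n)^2<0.06$.

Under either hypothesis, the test errs with probability at most $0.1+0.06+R(16C_0/\zeta)^2$. By Step 3, the two error probabilities sum to at least $0.9$. Hence $R\gtrsim\zeta^2$. Since $\zeta\asymp u\wedge d/(n\alpha\log d)$, the lemma follows. ∎
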